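\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title{From high-index saddle dynamics to probability-one homotopies that control the Morse index}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
High-index saddle dynamics (HiSD) is a standard tool for building solution landscapes, but away from a saddle point it may cycle or escape. Guided by its Gram--Schmidt form, we show that HiSD with equal relaxation parameters is a linearization of a boundary value problem for the gradient flow. We solve randomly perturbed discretizations of such problems by following a single curve, and obtain three global results for $C^3$ Morse energies with bounded Hessian. From any index-$k$ saddle of a coercive energy, $k\ge1$, the curve leads to a saddle of index $k-1$ and lower energy or to one of index $k+1$ and higher energy. Under linking and Palais--Smale conditions, it leads to a saddle of prescribed index. For even energies on the sphere, it leads to a saddle of prescribed index from almost all initial data. With $N$ gradient steps in the discretization, the error and the probability of failure are exponentially small in $N$, with problem-dependent constants. No Morse--Smale condition is needed. The proofs rest on an estimate for the product of the Gram--Schmidt normalization factors.
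\end{abstract}

\section{Introduction}
The critical points of an energy $E$ on $\R^d$, sorted by Morse index and joined by search paths, form its solution landscape \cite{YinPRL,YinSCM}. Let $F=-\nabla E$ and $J=-\nabla^2E$. We call a nondegenerate critical point an index-$k$ saddle if $J$ has exactly $k$ positive eigenvalues there, allowing $k=0$ and $k=d$. Such points are commonly computed by the high-index saddle dynamics (HiSD) \cite{YinSISC}, which extends the gentlest ascent dynamics \cite{EZhou}:
\begin{equation}\label{hisd}
\left\{\begin{aligned}
\frac{dx}{dt}&=\beta\,(I-2VV^\top)F(x),\\
\frac{dv_i}{dt}&=\gamma\Big(I-v_iv_i^\top-2\sum_{j<i}v_jv_j^\top\Big)J(x)v_i,\qquad 1\le i\le k.
\end{aligned}\right.
\end{equation}
Here $\beta,\gamma>0$, and the columns of $V=[v_1,\dots,v_k]$ are orthonormal for all $t$ if they are so initially. The landscape is built by restarting \eqref{hisd} near known saddles with a lower or higher target index. These restarts are called downward and upward searches.

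\subsection{Motivation}
In the scheme of \cite{YinSCM} the directional vectors are updated by
\begin{equation}\label{gs}
\tilde v_{i,n}=\big(I+\tau\gamma J(x_{n-1})\big)v_{i,n-1},\qquad
v_{i,n}=\frac1{Y_{i,n}}\Big(\tilde v_{i,n}-\sum_{j<i}(\tilde v_{i,n}^\top v_{j,n})v_{j,n}\Big),
\end{equation}
where $Y_{i,n}>0$ normalizes $v_{i,n}$. Zhang, Zhang and Zheng \cite{ZZZ} proved that the Gram--Schmidt step restores the multiplier terms of \eqref{hisd}, and deduced first-order error estimates on bounded time intervals. Their purpose was to ensure that the scheme and the dynamics have the same target saddle.

This presupposes that a target is reached at all. The convergence theorems in \cite{Luo,DuShi,HuG} are local. Levitt and Ortner \cite{LO} proved nonlocal convergence for $k=1$ in regions where the Hessian has index one, and showed that outside such regions the dynamics can cycle or escape. For Morse--Smale energies, the improved HiSD of \cite{iHiSD} has trajectories joining connected saddles, but the theorem does not identify the initial data that produce them. Minimax and Nehari manifold methods \cite{LiZhou,Nehari} rely on a well-behaved maximum of $E$ on each member of a family of $k$-dimensional fibres. The level set method of \cite{Pang} solves a min-max problem over subspaces at every step.

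Probability-one homotopies \cite{CMY,AG} need no such structure. However, they are based on the degree, which sees only the parity of the index. The index-resolved homotopy of \cite{ChenMehta} is guaranteed to keep the index only while its path meets no degenerate critical point.

We therefore ask for a search that follows one curve, converges globally, and controls the index itself. The scheme \eqref{gs} suggests where to look. The matrix $I+\tau J$ is the derivative of a gradient descent step. Hence the $v_{i,n}$ behave like tangent vectors of a $k$-dimensional surface moving downhill, and the discarded numbers $Y_{i,n}$ measure how its volume grows.

\subsection{Contribution}
Our results are as follows. In (ii)--(iv) the energy is a $C^3$ Morse function with bounded Hessian, and $N$ is the number of gradient steps in the discretization.
\begin{itemize}
\item[\textbf{(i)}] For $\beta=\gamma$, the state of HiSD is the intersection of a $k$-plane moved by linearized gradient descent with a $(d-k)$-plane moved by linearized gradient ascent (Theorem \ref{thm:rec}). Our homotopies keep this picture and drop the linearization.

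\item[\textbf{(ii)}] Let $E$ be coercive and let $c$ be any index-$k$ saddle, $k\ge1$. One curve leads from $c$ either down to a saddle of index exactly $k-1$ or up to a saddle of index exactly $k+1$ (Theorem \ref{thm:adj}). The error and the failure probability are exponentially small in $N$. Apart from a bound on the Hessian, no global information on $E$ is used.

\item[\textbf{(iii)}] Given a linking pair in general position and the Palais--Smale condition, one curve almost surely approaches the set of saddles of the prescribed index, at an exponential rate in $N$. The expected number of smooth arcs traversed is polynomial in $N$ (Theorem \ref{thm:link}).

\item[\textbf{(iv)}] For even energies on the unit sphere, the conclusions of (iii) hold for every $1\le k\le d-2$ and almost all initial data, without a linking assumption (Theorem \ref{thm:sph}).
\end{itemize}
The common tool is Theorem \ref{thm:vol}. After a random perturbation of the gradient steps, which may be arbitrarily small, the weight $\prod Y_{i,n}$ suppresses every index other than $k$. This replaces the Morse--Smale condition, which is hard to check and can fail under symmetry. The step size stays fixed. As usual for homotopy methods, the theorems concern exact solution curves, and we do not bound the cost of tracing an arc.

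Several ingredients come from elsewhere. The existence of the saddles in (ii)--(iv) is classical \cite{Schwarz,Rab,LS}, and our contribution is a path that finds them. Gradient lines joining two cycles, and the contraction used in (ii), belong to Morse homology \cite{Schwarz,Usher}. Finite volumes of transported cycles were studied under transversality assumptions in \cite{HL}. Volume growth is used as a weight in the particle methods of \cite{TTK,LP}. The relation between Gram--Schmidt and linearized flows is familiar from the computation of Lyapunov exponents \cite{DRV}. For $k=1$, the idea behind (iii) is close to edge tracking \cite{SYE}.

\section{Recovery of a boundary value problem from HiSD}
Let $(x(t),V(t))$ solve \eqref{hisd} with initial data $(x_0,V_0)$, where $V_0^\top V_0=I$. We write $V^\perp$ for the orthogonal complement of $\spn V$, and
\[
F_t(z):=F(x(t))+J(x(t))\,(z-x(t))
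\]
for the force linearized at the current state.

\begin{theorem}\label{thm:rec}
Let $E\in C^3$ and $\beta=\gamma=1$. From time $0$ to time $t$, the flow of $\dot z=F_t(z)$ maps $x_0+\spn V_0$ onto $x(t)+\spn V(t)$, and the flow of $\dot z=-F_t(z)$ maps $x_0+V_0^\perp$ onto $x(t)+V(t)^\perp$. In particular, if $E$ is quadratic, then $x(t)=z(t)$, where $z$ is the unique solution of
\begin{equation}\label{bvp}
\dot z=F(z)\ \text{ on }[0,2t],\qquad z(0)\in x_0+\spn V_0,\qquad z(2t)\in x_0+V_0^\perp .
\end{equation}
\end{theorem}

\begin{remark}
For general $E$, let $X(t)$ be the midpoint of a solution of \eqref{bvp}. It lies on two surfaces, moving with velocities $F$ and $-F$. Thus $\dot X-F$ is tangent to the first and $\dot X+F$ to the second. While they are transversal, this gives $\dot X=(I-2\Pi)F(X)$, where $\Pi$ projects onto the first tangent space along the second. At a tangency the solution curve of \eqref{bvp} may turn back in $t$. HiSD replaces the surfaces by orthogonal planes and never sees these turns, whereas continuation passes through them.
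\end{remark}

\begin{proof}
Equation \eqref{hisd} reads $\dot V=JV-VU$ with $U$ upper triangular and $U+U^\top=2V^\top JV$. Hence $P:=VV^\top$ and $P^\perp:=I-P$ satisfy $\dot P=P^\perp JP+PJP^\perp$. Put $e=z-x$. If $\dot z=F_t(z)$, then $\dot e=Je+2PF$ and
\[
\frac d{dt}(P^\perp e)=P^\perp Je-\dot Pe=(I-2P)J\,P^\perp e .
\]
If $\dot z=-F_t(z)$, then $\dot e=-Je-2P^\perp F$ and
\[
\frac d{dt}(Pe)=-PJe+\dot Pe=(I-2P)J\,Pe .
\]
So $P^\perp e=0$ is preserved in the first case and $Pe=0$ in the second. Both flows are affine bijections, so the planes are mapped onto each other. If $E$ is quadratic then $F_t=F$, and the two image planes meet only at $x(t)$.
\end{proof}

\section{Volume estimates and global convergence}\label{sec3}
The following assumption holds throughout this section.

\medskip
\noindent\textbf{Assumption A:} $E\in C^3(\R^d)$, $\|J(x)\|\le L$ for all $x$, and all critical points are nondegenerate. Moreover, the Palais--Smale condition holds: every sequence along which $E$ is bounded and $F\to0$ has a convergent subsequence.
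\medskip

The last condition is automatic if $E$ is coercive, that is, if $E(x)\to\infty$ as $\|x\|\to\infty$. Assumption A also holds for $-E$, and implies that each energy band $\{a\le E\le b\}$ contains finitely many critical points.

The letters $Q$ and $\nu$ denote positive constants that may change from line to line. They may depend on $E$, on $d$, on the parameters $\tau,\sigma$ below and on the starting sets. They never depend on the number of steps or on the random variables. We use two standard facts.

\emph{Transversality theorem} \cite{CMY,Hirsch}. Let $H(p,\xi)$ be a $C^2$ map, with $p$ in a manifold with boundary $\mathcal X$ and $\xi$ in an open subset of a Euclidean space. Let $\mathcal N$ be a submanifold of the target with $\dim\mathcal X-\operatorname{codim}\mathcal N=1$. Suppose that $H$ and its restriction to $p\in\partial\mathcal X$ are transversal to $\mathcal N$. Then for almost every $\xi$ the set $\{p:H(p,\xi)\in\mathcal N\}$ is a one-dimensional $C^2$ manifold whose boundary is its intersection with $\partial\mathcal X$.

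\emph{Area formula} \cite{Federer}. If $f$ is a $C^1$ map from a $q$-dimensional Riemannian manifold to $\R^q$ and $A$ is a Borel set, then $\int\#(A\cap f^{-1}(z))\,dz=\int_A|\det Df|$.

\subsection{Numerical discretization}
Fix $0<\tau\le1/(4L)$ and $0<\sigma\le1$. For $0\le s\le1$ and $\|\xi\|\le\sigma$ define the perturbed gradient step
\begin{equation}\label{step}
g^s(x,\xi):=x+s\tau\big(F(x)+\rho(x)\xi\big),\qquad \rho:=\frac{\|F\|^2}{1+\|F\|^2},
\end{equation}
and write $g=g^1$. This map is $C^2$ and has the following properties.
\begin{itemize}
\item[(P1)] $E(g^s(x,\xi))\le E(x)-s\tau\|F(x)\|^2/5$ and $\|g^s(x,\xi)-x\|\le2\tau\|F(x)\|$.
\item[(P2)] $D_\xi g^s(x,\xi)$ is surjective if $s>0$ and $F(x)\neq0$.
\item[(P3)] $D_xg(c,\xi)=I+\tau J(c)$ at every critical point $c$.
\end{itemize}
Indeed $\rho\le\|F\|/2$, so $w=F+\rho\xi$ satisfies $F^\top w\ge\|F\|^2/2$ and $\|w\|\le3\|F\|/2$. By Taylor's formula the energy drops by at least $s\tau\|F\|^2(\frac12-\frac98\tau L)$, which gives (P1). Property (P2) is clear, and (P3) holds because $\rho$ vanishes to second order at $c$. Since $\|F(x)\|\le L\|x-c\|$, (P1) also gives
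\begin{equation}\label{bilip}
\tfrac12\|x-c\|\le\|g(x,\xi)-c\|\le\tfrac32\|x-c\|\qquad\text{for every critical point }c .
\end{equation}

Let $\xi_1,\xi_2,\dots$ be independent and uniformly distributed in $\{\|\xi\|\le\sigma\}$. They are drawn once and kept fixed during the continuation. Set
\[
\phi_0(y):=y,\qquad \phi_{n-1+s}(y):=g^s(\phi_{n-1}(y),\xi_n),\qquad n\ge1,\ 0\le s\le1 .
\]
We call $y_n:=\phi_n(y)$ the \emph{nodes} of the chain starting at $y$. Its \emph{output} $\hat y_N$ is the first node among $y_0,\dots,y_N$ at which $\|F\|$ is smallest.

A $k$-dimensional \emph{piece} $\Sigma$ is the closure of a relatively open subset of a smooth, properly embedded $k$-dimensional submanifold. Its relative boundary $\partial\Sigma$ may be empty. Discs, planes and spheres are examples. Integrals over $\Sigma$ refer to $k$-dimensional volume, or to counting measure if $k=0$.

Let $\mathcal Y_N(y)$ be the $k$-dimensional Jacobian of $\phi_N|_\Sigma$ at $y$. Take an orthonormal basis $\{v_{i,0}\}$ of $T_y\Sigma$ and run \eqref{gs} with $D_xg(y_{n-1},\xi_n)$ in place of $I+\tau\gamma J$. Then
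\begin{equation}\label{Y}
\mathcal Y_N(y)=\prod_{n=1}^N\prod_{i=1}^kY_{i,n}\le\|D\phi_N(y)\|_{(k)} .
\end{equation}
Here $\|B\|_{(k)}$ is the product of the $k$ largest singular values of $B$. It is the norm of the $k$th exterior power of $B$, and so is submultiplicative. Empty products and determinants equal $1$.

\subsection{Volume estimates}
We first study the passage near one critical point. This estimate is deterministic.

\begin{lemma}\label{lem:loc}
Let $c$ be an index-$j$ saddle, and let $X^u$ be the span of the eigenvectors of $J(c)$ with positive eigenvalues. There is $\lambda>1$ such that the following holds for every sufficiently small open ball $U$ centred at $c$. Fix an integer $t\ge0$ and any values of $\xi_1,\dots,\xi_t$, and let $\Omega=\{y:y_0,\dots,y_t\in U\}$. Then
\begin{equation}\label{near}
\|y_n-c\|\le Q\lambda^{-\min(n,t-n)},\qquad y\in\Omega,\ 0\le n\le t .
\end{equation}
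Moreover, for $0\le k\le d$ and every translate $\mathcal A$ of $X^u$,
\begin{equation}\label{pass}
\int_{\Omega\cap\mathcal A}\|D\phi_t\|_{(k)}\le Q\lambda^{-|k-j|t},\qquad
\int_{\Omega}\|D\phi_t\|_{(k)}\le Q\lambda^{-|k-j|t}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\mu$ be the least modulus of an eigenvalue of $J(c)$, and put $\lambda=1+\tau\mu/2$. The set
\[
\mathcal B:=\{B:\|B-I-\tau J(c)\|\le\tau\mu/4\}
\]
is convex and consists of invertible matrices. Write vectors as $(u,w)\in X^u\oplus(X^u)^\perp$. The matrix $I+\tau J(c)$ multiplies $\|u\|$ by at least $1+\tau\mu$ and $\|w\|$ by at most $1-\tau\mu$. Hence, for $B\in\mathcal B$ and $(u',w')=B(u,w)$,
\begin{equation}\label{cone}
\begin{aligned}
\|w\|\le\|u\|&\ \Longrightarrow\ \|u'\|\ge\lambda\|u\|\ \text{ and }\ \|w'\|\le\|u'\|,\\
\|u\|\le\|w\|&\ \Longrightarrow\ \|w'\|\le\lambda^{-1}\|w\| .
\end{aligned}
\end{equation}
In particular the cone $\{\|w\|\le\|u\|\}$ is invariant. By (P3) we may assume $D_xg(x,\xi)\in\mathcal B$ for all $x\in U$ and all $\xi$. Since $U$ and $\mathcal B$ are convex, the difference of two chains in $U$ is also propagated by matrices in $\mathcal B$.

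Apply this to $y_n-c$. If this vector lies in the cone, its $u$-component grows by a factor of at least $\lambda^{t-n}$ before step $t$. If it does not, none of its predecessors does, and its $w$-component has shrunk by a factor of at least $\lambda^n$. As $y_0,y_t\in U$, both cases give \eqref{near}.

Now write $D\phi_t(y)$, $y\in\Omega$, in blocks $B_{11},B_{12},B_{21},B_{22}$. Applying \eqref{cone} to the vectors $(u,0)$ gives
\[
\|B_{11}^{-1}\|\le\lambda^{-t},\qquad \|B_{21}B_{11}^{-1}\|\le1 .
\]
Let $S=B_{22}-B_{21}B_{11}^{-1}B_{12}$. For $w\ne0$ the vector $(-B_{11}^{-1}B_{12}w,w)$ is mapped to $(0,Sw)\neq0$. This image is outside the cone, and therefore so are all its predecessors. By \eqref{cone},
\[
\|B_{11}^{-1}B_{12}\|\le1,\qquad \|S\|\le\lambda^{-t}.
\]
In the factorization
\[
D\phi_t(y)=\begin{pmatrix}I&0\\B_{21}B_{11}^{-1}&I\end{pmatrix}
\begin{pmatrix}B_{11}&0\\0&S\end{pmatrix}
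\begin{pmatrix}I&B_{11}^{-1}B_{12}\\0&I\end{pmatrix}
\]
the outer factors have norm at most $2$. The middle factor has $j$ singular values that are at least $\lambda^t$, with product $|\det B_{11}|$. Its other singular values are at most $\lambda^{-t}$. Consequently
\begin{equation}\label{det}
\|D\phi_t(y)\|_{(k)}\le4^k\lambda^{-|k-j|t}\,|\det B_{11}| .
\end{equation}

The difference of two points of $\mathcal A$ lies in the cone. So the $u$-component of $\phi_t$ is injective on $\Omega\cap\mathcal A$. Its Jacobian is $|\det B_{11}|$, and its image lies in the projection of $U$. Hence $\int_{\Omega\cap\mathcal A}|\det B_{11}|\le Q$, and \eqref{det} gives the first bound in \eqref{pass}. The second follows by integrating over the translates that meet $U$.
\end{proof}

The next lemma describes the effect of one random step away from the critical points.

\begin{lemma}\label{lem:noise}
Let $\mathcal K$ be a compact set containing no critical point, and let $\xi$ be distributed as $\xi_1$.
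\begin{itemize}
\item[(a)] For $x\in\mathcal K$, the random point $g(x,\xi)$ has a density bounded by $Q$.
\item[(b)] Let $\mathcal N$ be a piece of codimension $k$. Let $f$ be a $C^1$ map on a $k$-dimensional submanifold, with Jacobian $\mathcal J_f$, and let $A$ be a Borel set with $f(A)\subset\mathcal K$. Then, with $Q$ independent of $f$ and $A$,
\[
\Ex\,\#\{y\in A:g(f(y),\xi)\in\mathcal N\}\le Q\int_A\mathcal J_f .
\]
\end{itemize}
\end{lemma}

\begin{proof}
By (P2) and the inverse function theorem, $\mathcal K\times\{\|\xi\|\le\sigma\}$ is covered by finitely many open sets with the following property. On each, the coordinates of $\xi$ split as $(\xi',\xi'')$, and $g(x,\xi)=z$ is solved by $\xi'=h(x,z,\xi'')$. Here $\xi'$ has the same dimension as $z$, and $h$ is $C^1$ with bounded derivative. (The variables $\xi''$ are absent for \eqref{step} but occur in Section \ref{sec4}.)

Fix one of these sets and fix $\xi''$. The map $h(x,\cdot,\xi'')$ increases volumes by a factor of at most $Q$. Likewise, the map $(y,z)\mapsto h(f(y),z,\xi'')$, with $y\in A$ and $z\in\mathcal N$, has Jacobian at most $Q\mathcal J_f(y)$. Only $z$ in a fixed bounded part of $\mathcal N$ can occur, and this part has finite volume. Apply the area formula to these two maps, integrate over $\xi''$ and sum over the cover. This gives (a) and (b).
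\end{proof}

We can now prove the estimate on which the rest of the paper depends.

\begin{theorem}\label{thm:vol}
Under Assumption A, let $\Sigma$ be a compact $k$-dimensional piece, $0\le k\le d$. Let $a\in\R$ and $b=\max_\Sigma E$. Let $\mathcal C$ be the set of index-$k$ saddles with energy in $[a,b]$, and let $m=\#\mathcal C$. Suppose that one of the following holds:
\begin{itemize}
\item[(a)] $\Sigma$ contains no critical point with energy in $[a,b]$;
\item[(b)] $\Sigma$ is a disc in $c+X^u$ centred at an index-$k$ saddle $c$, and contains no other critical point.
\end{itemize}
Then there are $Q,\nu>0$ such that the sets
\[
\Sigma_N:=\{y\in\Sigma:E(y_N)\ge a\},\qquad
\Sigma_N^*:=\{y\in\Sigma_N:\dist(\hat y_N,\mathcal C)>e^{-\nu N}\}
\]
satisfy, for all $N\ge0$,
\begin{equation}\label{vol}
\Ex\int_{\Sigma_N}\mathcal Y_N\le Q(N+1)^m,\qquad
\Ex\int_{\Sigma_N^*}\mathcal Y_N\le Qe^{-\nu N}.
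\end{equation}
\end{theorem}

\begin{remark}
The distance to the empty set is taken to be infinite. A typical chain falls to a minimum or leaves the band. The theorem says that, with the Gram--Schmidt weight \eqref{Y}, all chains in the band are negligible except those whose output is close to an index-$k$ saddle.
\end{remark}

\begin{proof}
We proceed in three steps.

\paragraph{Step 1: Itineraries.}
Choose a small ball $U_c$ around each critical point $c$ of the band $\{a\le E\le b\}$. We require that Lemma \ref{lem:loc} holds with a common $\lambda\in(1,2)$, and that $\|x-c\|\le Q\|F(x)\|$ on $U_c$. By \eqref{bilip} we may also require that the balls are disjoint and that no step leads from one ball into another. Finally, the balls miss $\Sigma$, except for the ball at its centre in case (b). By the Palais--Smale condition, $\|F\|\ge\delta>0$ on the rest of the band.

Let $y\in\Sigma_N$. All of $y_0,\dots,y_N$ lie in the band. Call a node \emph{outer} if it lies in no ball. By (P1) a step from an outer node lowers the energy by at least $\tau\delta^2/5$. So there are at most $K$ outer nodes, with $K$ independent of $N$. Also by (P1), every step has length at most $2\sqrt{5\tau(b-a)}$. Hence all nodes lie in a fixed bounded set, and the outer nodes lie in a fixed compact set $\mathcal K$ free of critical points.

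A \emph{stay} is a maximal run $y_p,\dots,y_q$ in one ball, and $q-p$ is its duration. A stay with $p>0$ is preceded by an outer node, so there are at most $K+1$ stays. The \emph{itinerary} $\omega$ records, for each $n\le N$, which ball contains $y_n$, if any. Let $W(\omega)$ be the total duration of the stays at saddles whose index is not $k$. We claim that, summing over all itineraries that can occur,
\begin{equation}\label{count}
\sum_\omega\lambda^{-W(\omega)/2}\le Q(N+1)^m .
\end{equation}
By \eqref{near} there is $t_0$ such that a stay at $c$ of duration at least $t_0$ contains a node with $|E-E(c)|<\tau\delta^2/10$. Two stays are separated by an outer node, so each $c$ has at most one such long stay. An itinerary is determined by the order of its outer nodes and stays, for which there are at most $Q$ choices, and by the durations. The durations at index-$k$ saddles can be chosen in at most $Q(N+1)^m$ ways. Each other duration contributes a convergent geometric series. This proves \eqref{count}.

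\paragraph{Step 2: The volume carried by one itinerary.}
Fix $\omega$, and let $\Sigma_\omega$ be the set of $y\in\Sigma_N$ with this itinerary. At most $2K$ steps are not inside a stay, and each has a bounded derivative. By \eqref{Y} and submultiplicativity,
\[
\mathbf 1_{\Sigma_\omega}(y)\,\mathcal Y_N(y)\le Q\prod_{\text{stays of }\omega}Z ,
\]
where the factor belonging to a stay from $p$ to $q$ at $c$ is
\[
Z:=\mathbf 1\{y_{p-1}\in\mathcal K\}\ \mathbf 1\{y_p,\dots,y_q\in U_c\}\ \Big\|\frac{\partial y_q}{\partial y_p}\Big\|_{(k)} .
\]
The first indicator is omitted if $p=0$.

Fix $y$, and consider a stay with $p>0$ at a saddle of index $j$. Condition on all $\xi_n$ with $n\neq p$. If $y_{p-1}\in\mathcal K$, then $y_p$ has a density bounded by $Q$, by Lemma \ref{lem:noise}(a). The second bound in \eqref{pass}, applied with $\xi_{p+1},\dots,\xi_q$, therefore yields
\[
\Ex\,[\,Z\mid\xi_1,\dots,\xi_{p-1}]\le Q\lambda^{-|k-j|(q-p)} .
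\]
The factors of earlier stays depend only on $\xi_1,\dots,\xi_{p-1}$. So we may remove the factors one at a time, beginning with the last. A stay with $p=0$ occurs only in case (b). The integral of its factor over $y\in\Sigma$ is at most $Q$, by the first bound in \eqref{pass}. In both cases we obtain
\begin{equation}\label{one}
\Ex\int_{\Sigma_\omega}\mathcal Y_N\le Q\lambda^{-W(\omega)} .
\end{equation}
Together with \eqref{count}, this proves the first bound in \eqref{vol}.

\paragraph{Step 3: Location of the output.}
By the first bound, it suffices to prove the second for large $N$. Put $\varepsilon=\ln\lambda/(8K+8)<1/2$. By \eqref{count} and \eqref{one}, the itineraries with $W\ge\varepsilon N$ contribute at most $Q(N+1)^m\lambda^{-\varepsilon N/2}$.

Consider a chain with $W<\varepsilon N$. For large $N$ it has a stay of duration at least $N/(4K+4)$. By \eqref{near}, $\|F\|\le Qe^{-\varepsilon N}$ at the middle of that stay, and hence also at $\hat y_N$. So for large $N$ the output lies in some ball $U_c$, and $\|\hat y_N-c\|\le Qe^{-\varepsilon N}$.

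By \eqref{bilip}, all nodes within $\varepsilon N/\ln2-Q$ steps of $\hat y_N$ then lie in $U_c$. The chain extends at least $N/2$ steps on one side of $\hat y_N$. Thus, for large $N$, the stay containing $\hat y_N$ has duration at least $\varepsilon N>W$. This forces $c$ to have index $k$. Any $\nu<\frac12\varepsilon\ln\lambda$ now gives the second bound in \eqref{vol}.
\end{proof}

\subsection{Downward and upward search}
Let $c$ be a known index-$k$ saddle, $1\le k\le d$. Take closed discs $D^-\subset c+X^u$ and $D^+\subset c+(X^u)^\perp$ centred at $c$, of dimensions $k$ and $d-k$. Choose them so small that they contain no other critical point and
\[
E<E(c)\ \text{ on }D^-\setminus\{c\},\qquad E>E(c)\ \text{ on }D^+\setminus\{c\}.
\]
Let $\psi_N$ be the map $\phi_N$ built from $-E$ with an independent random sequence. It performs $N$ ascent steps. As in Theorem \ref{thm:rec}, we move $D^-$ downhill and $D^+$ uphill. Their images meet only at $c$. To make this intersection move, we contract the first image towards a point $z$, drawn independently and uniformly from any fixed ball:
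\begin{equation}\label{adj}
H(y,y',s):=\psi_N(y')-(1-s)\phi_N(y)-sz=0,\qquad (y,y',s)\in D^-\times D^+\times[0,1].
\end{equation}

\begin{theorem}\label{thm:adj}
Let $E$ be coercive and satisfy Assumption A, and let $N\ge1$. Almost surely, the component of $(c,c,0)$ in the solution set of \eqref{adj} is a compact $C^2$ arc. At its other end exactly one of $y\in\partial D^-$ and $y'\in\partial D^+$ holds. Moreover, with probability at least $1-Qe^{-\nu N}$, the following hold at this end.
\begin{itemize}
\item[(a)] If $y\in\partial D^-$, the output of the descent chain from $y$ is within $e^{-\nu N}$ of a saddle of index $k-1$ with energy below $E(c)$.
\item[(b)] If $y'\in\partial D^+$, the output of the ascent chain from $y'$ is within $e^{-\nu N}$ of a saddle of index $k+1$ with energy above $E(c)$.
\end{itemize}
\end{theorem}

\begin{remark}
No method can promise a particular one of the two outcomes for all such energies. Let $2\le k\le d-1$. Creating a cancelling pair of critical points in a convex well gives an energy whose indices are exactly $0,k,k+1$, or exactly $0,k-1,k$. On the other hand, suppose $E$ has no index-$(k+1)$ saddle above $c$, as is the case for a parent state of highest index. Then the search goes downward with probability at least $1-Qe^{-\nu N}$.
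\end{remark}

\begin{proof}
We first construct the arc and then examine its end.

\paragraph{Step 1: The arc.}
Fix $\phi_N$ and $\psi_N$. By (P1),
\begin{equation}\label{order}
E(\phi_N(y))\le E(y)\le E(c)\le E(y')\le E(\psi_N(y')).
\end{equation}
So $(c,c,0)$ is the only solution with $s=0$. By (P3), the derivative of $H$ in $(y,y')$ at this point acts as $-(I+\tau J(c))^N$ on $X^u$ and as $(I-\tau J(c))^N$ on $(X^u)^\perp$. It is invertible, so the solutions near this point form one arc ending there.

A solution with $s=1$ requires $z\in\psi_N(D^+)$, and this is a null set because $k\ge1$. For $s>0$, equation \eqref{adj} reads
\[
z=\Theta(y,y',s):=\frac{\psi_N(y')-(1-s)\phi_N(y)}s .
\]
The corner $\partial D^-\times\partial D^+\times(0,1)$ has dimension $d-1$, so its image under $\Theta$ is also null. Since $D_zH=-sI$, the transversality theorem applies on the rest of $D^-\times D^+\times(0,1)$. Thus, for almost every $z$, the solution set is a compact one-dimensional manifold. Its boundary consists of $(c,c,0)$ and the solutions on the two side faces. This proves the first assertion.

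\paragraph{Step 2: The index at the end.}
Let $\mathcal H$ be the convex hull of $\{E\le E(c)\}$ and the closed ball from which $z$ is drawn. It is compact, by coercivity. At every solution, $\phi_N(y)$ and $\psi_N(y')$ lie in $\mathcal H$. On a side face, \eqref{order} shows that their energies differ by at least some $\eta>0$ that is independent of $N$. Since $E$ is Lipschitz on $\mathcal H$,
\[
\eta\le Q\|\psi_N(y')-\phi_N(y)\|=Qs\|z-\phi_N(y)\|\le Qs .
\]
Hence $s\ge s_0>0$, with $s_0$ independent of $N$.

Consider the $d$-dimensional face $\partial D^-\times D^+\times[s_0,1]$. Let $\mathcal Y_N$ and $\mathcal Y_N'$ be the Jacobians of $\phi_N|_{\partial D^-}$ and $\psi_N|_{D^+}$. Where $\phi_N(y),\psi_N(y')\in\mathcal H$, the derivative $\partial_s\Theta=(\phi_N(y)-\psi_N(y'))/s^2$ is bounded. There we have
\[
|\det D\Theta|\le Q\,\mathcal Y_N(y)\,\mathcal Y_N'(y').
\]
Apply Theorem \ref{thm:vol}(a) to $E$ and the $(k-1)$-sphere $\partial D^-$, with $a=\min E$. Apply Theorem \ref{thm:vol}(b) to $-E$ and $D^+$, with $a=-\max_{\mathcal H}E$, and call the resulting exponent $m'$. By the area formula and independence, the expected number of solutions on this face that violate (a) is at most
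\[
Q\ \Ex\int_{(\partial D^-)^*_N}\mathcal Y_N\ \cdot\ \Ex\int_{(D^+)_N}\mathcal Y_N'\ \le\ Q(N+1)^{m'}e^{-\nu N}.
\]

On the face $D^-\times\partial D^+\times[s_0,1]$, which is empty if $k=d$, the roles are exchanged. We apply case (b) to $E$ and $D^-$, and case (a) to $-E$ and the $(d-k-1)$-sphere $\partial D^+$. A saddle of index $d-k-1$ for $-E$ has index $k+1$ for $E$. So a bound of the same form holds for the solutions that violate (b). Decreasing $\nu$ and using Markov's inequality completes the proof.
\end{proof}

\subsection{Saddle points of prescribed index}
We return to \eqref{bvp}. Some hypothesis is now needed to ensure that an index-$k$ saddle exists, and we use a linking condition. Let $1\le k\le d-1$.

\medskip
\noindent\textbf{Assumption B:} $\Sigma^-$ is a compact $k$-dimensional piece and $\Sigma^+$ is a piece of codimension $k$. They meet in exactly one point $x_0$, and do so transversally. With $a:=\inf_{\Sigma^+}E>-\infty$ and $b:=\max_{\Sigma^-}E$,
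\[
E<a\ \text{ on }\partial\Sigma^-,\qquad E>b\ \text{ on }\partial\Sigma^+ .
\]
No critical point with energy in $[a,b]$ lies on $\Sigma^-\cup\Sigma^+$.
\medskip

The last requirement is one of general position. The others cover the classical geometries of \cite{Rab}. If $E\to-\infty$ along $x_0+\spn V_0$ and $E$ is bounded below on $x_0+V_0^\perp$, take a large disc in the first plane and the whole second plane. For a mountain pass, take a segment from a local minimum to another point of no higher energy, and a small sphere around that minimum.

The discrete form of \eqref{bvp}, with the duration as homotopy parameter, has the solution set
\begin{equation}\label{Z}
\mathcal Z:=\{(y,T)\in\Sigma^-\times[0,\infty):\phi_T(y)\in\Sigma^+\}.
\end{equation}

\begin{theorem}\label{thm:link}
Under Assumptions A and B, let $\mathcal C$ be the set of index-$k$ saddles with energy in $[a,b]$, and let $m=\#\mathcal C$.
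\begin{itemize}
\item[(a)] Almost surely, the component $\Gamma$ of $(x_0,0)$ in $\mathcal Z$ is a curve homeomorphic to $[0,\infty)$, along which $T\to\infty$. It consists of $C^2$ arcs joined at integer values of $T$.
\item[(b)] For each $N\ge1$, with probability at least $1-Qe^{-\nu N}$, every point $(y,N)\in\mathcal Z$ satisfies
\[
\dist(\hat y_{N-1},\mathcal C)\le e^{-\nu N}.
\]
Almost surely this holds for all sufficiently large $N$.
\item[(c)] The expected number of arcs of $\Gamma$ in $\{T\le N\}$ is at most $QN^{m+1}$.
\end{itemize}
\end{theorem}

\begin{remark}
The Gram--Schmidt process also supplies the linear algebra for tracing $\Gamma$, as in the Godunov--Conte method \cite{Conte}. With all nodes as unknowns, a Newton step has the form $e_n=B_ne_{n-1}+r_n$, where $B_n$ is the derivative of the $n$th step. Gram--Schmidt gives $B_nV_{n-1}=V_nR_n$. Writing $e_n=V_n\alpha_n+f_n$ with $f_n\in V_n^\perp$, we find
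\[
f_n=(I-V_nV_n^\top)(B_nf_{n-1}+r_n),\qquad R_n\alpha_{n-1}=\alpha_n-V_n^\top(B_nf_{n-1}+r_n).
\]
The first recursion runs forward, and the second runs backward from the $k$ end conditions. Together they cost $O(kN)$ Hessian--vector products and $O(dk^2N)$ further operations. No $k$-dimensional surface is ever discretized.
\end{remark}

\begin{proof}
If $(y,T)\in\mathcal Z$, then $a\le E(\phi_T(y))\le E(y)\le b$ by (P1). Hence $y\notin\partial\Sigma^-$, $\phi_T(y)\notin\partial\Sigma^+$, and $\phi_T(y)$ is not a critical point.

Fix $N\ge1$, and regard $\phi_{N-1+s}(y)$ as a function of $y$, of $s\in[0,1]$ and of $\xi_1,\dots,\xi_N$. Consider a point where its value lies in $\Sigma^+$. The steps fix all critical points, so none of the preceding nodes is critical. By (P2), the derivative in $\xi_N$ is surjective if $s>0$, and the derivative in $\xi_{N-1}$ is surjective if $s=0$ and $N\ge2$. If $s=0$ and $N=1$, transversality is part of Assumption B.

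By the transversality theorem, almost surely every slab $\mathcal Z\cap\{N-1\le T\le N\}$ is a compact one-dimensional manifold. Its boundary is the finite set of its points with $T\in\{N-1,N\}$. Each point of $\mathcal Z$ with positive integer $T$ is thus the end of exactly one arc in each adjacent slab. So $\mathcal Z$ is a topological one-manifold whose only boundary point is $(x_0,0)$, and $\Gamma$ is a half-line. Each slab contains finitely many arcs, so $T\to\infty$ along $\Gamma$. This proves (a).

Now let $(y,N)\in\mathcal Z$. The closed set $\Sigma^+$ has positive distance from the critical points in the band. By \eqref{bilip} and Step 1 of the proof of Theorem \ref{thm:vol}, the node $y_{N-1}$ lies in a fixed compact set $\mathcal K$ free of critical points. Condition on $\xi_1,\dots,\xi_{N-1}$, and apply Lemma \ref{lem:noise}(b) with $f=\phi_{N-1}$ and $\mathcal N=\Sigma^+$. Take for $A$ the intersection of $f^{-1}(\mathcal K)$ first with $(\Sigma^-)_{N-1}$ and then with $(\Sigma^-)^*_{N-1}$. By \eqref{vol},
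\[
\Ex\,\#\{y:(y,N)\in\mathcal Z\}\le QN^m,\qquad
\Ex\,\#\{y\in(\Sigma^-)^*_{N-1}:(y,N)\in\mathcal Z\}\le Qe^{-\nu N}.
\]
Summing the first bound over the levels $1,\dots,N$ gives (c). After adjusting $\nu$ and $Q$, the second gives (b) by Markov's inequality and the Borel--Cantelli lemma.
\end{proof}

\section{Extension to the constrained problem}\label{sec4}
The constrained HiSD \cite{CHiSD,ZZZ} searches for saddles of $E$ on the unit sphere $S^{d-1}$. We assume that $E$ is even, as are real discretizations of the Gross--Pitaevskii energy. This symmetry takes the place of Assumption B.

\subsection{Numerical discretization}
Let $E\in C^3(S^{d-1})$ be even, with only nondegenerate critical points. In this section $F$ and $J$ are the negative Riemannian gradient and Hessian, and $\pi(x):=x/\|x\|$. By compactness we can choose $L$ so that $F$ is $L$-Lipschitz and
\begin{equation}\label{taylor}
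E(\pi(x+w))\le E(x)-F(x)^\top w+\tfrac L2\|w\|^2,\qquad x\in S^{d-1},\ w\perp x .
\end{equation}
With $\tau$, $\sigma$ and $\rho$ as before, we replace \eqref{step} by
\begin{equation}\label{cstep}
g^s(x,\xi):=\pi\Big(x+s\tau\big(F(x)+\rho(x)(I-xx^\top)\xi x\big)\Big).
\end{equation}
Now $\xi$ is a $d\times d$ matrix, uniformly distributed in the Frobenius ball of radius $\sigma$. This choice makes $g^s$ odd in $x$.

The initial data are those of the constrained HiSD, namely orthonormal vectors $x_0,v_{1,0},\dots,v_{k,0}$. They determine the great spheres
\[
\Sigma^-:=S^{d-1}\cap\spn[x_0,V_0],\qquad \Sigma^+:=S^{d-1}\cap V_0^\perp .
\]
We define $\phi_T$, $a$, $b$, $\mathcal C$, $m$ and $\mathcal Z$ as in Section \ref{sec3}.

\subsection{Global convergence on the sphere}
\begin{theorem}\label{thm:sph}
Let $E$ be an even $C^3$ Morse function on $S^{d-1}$, and let $1\le k\le d-2$. Suppose that no critical point lies on $\Sigma^-\cup\Sigma^+$, which is true for almost all $(x_0,V_0)$. Then conclusions (a)--(c) of Theorem \ref{thm:link} hold for the scheme \eqref{cstep}.
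\end{theorem}

\begin{proof}
There are finitely many critical points. Since $1\le k\le d-2$, each lies on $\Sigma^-\cup\Sigma^+$ only for a null set of initial data.

\paragraph{Step 1: The estimates.}
Property (P1) follows as before from \eqref{taylor} and $\|\pi(x+w)-x\|\le\|w\|$. For (P2), the map $\xi\mapsto(I-xx^\top)\xi x$ is onto the tangent space at $x$, and $w\mapsto\pi(x+w)$ is a diffeomorphism of that space onto an open hemisphere. Property (P3) holds on the tangent space at $c$, since $D\pi(c)$ is the identity there. Hence \eqref{bilip} holds as well.

Lemma \ref{lem:loc} applies in the chart given by orthogonal projection onto the tangent space at $c$. In this chart small caps around $c$ are balls. Distances, volumes and $\|D\phi_t\|_{(k)}$ change only by factors bounded independently of $t$, because the chart enters only at the two ends of a chain. The proofs of Lemma \ref{lem:noise}, of Theorem \ref{thm:vol}(a) and of Theorem \ref{thm:link}(b),(c) use the steps only through their $C^2$ regularity, (P1)--(P3) and Lemma \ref{lem:loc}. They remain valid with surface measure in place of Lebesgue measure.

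\paragraph{Step 2: The curve does not return.}
The spheres $\Sigma^\pm$ have no boundary and meet transversally at the two points $\pm x_0$. As in the proof of Theorem \ref{thm:link}(a), $\mathcal Z$ is almost surely a topological one-manifold with finitely many arcs in each slab. Its boundary is now $\{(x_0,0),(-x_0,0)\}$.

We conclude with the argument from the homotopy proof of the Borsuk--Ulam theorem \cite{Mat}. Since $\phi_T$ is odd, the map $(y,T)\mapsto(-y,T)$ preserves $\mathcal Z$, and it has no fixed point. If $\Gamma$ were compact, it would be an arc joining the two boundary points. The map would send this arc into itself and so would have a fixed point, a contradiction. Hence $\Gamma$ is a half-line, and $T\to\infty$ along it.
\end{proof}

\section{Concluding remarks}
The Gram--Schmidt form of HiSD points to a boundary value problem for the gradient flow. The solution curves of its perturbed discretizations persist for topological reasons, and the product of the normalization factors decides which index they find. For Morse energies with bounded Hessian, this gives a search for an adjacent index under coercivity. It also gives a search for a prescribed index, either under linking and Palais--Smale conditions or for even energies on the sphere.

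The results have several limitations. The constants depend on the energy, the dimension, $\tau$ and $\sigma$, and we make no claim that they are moderate. Theorems \ref{thm:link} and \ref{thm:sph} bound the distance to the set of index-$k$ saddles, and outputs at different levels may be near different members of this set. We have not bounded the number of predictor--corrector steps on an arc, and we report no numerical experiments.

Two further questions arise. The first is whether repeated use of Theorem \ref{thm:adj}, possibly with a richer family of contractions, visits every critical point with probabilities bounded below uniformly in $N$. The second is whether Theorem \ref{thm:vol} extends to Morse--Bott energies, as is needed for problems with continuous symmetries such as complex condensates.

\end{document}
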